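\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{sectsty}
\sectionfont{\centering\Large\scshape}
\subsectionfont{\centering\large\scshape}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\Large Public Good Provision with a Governor: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anwar, Matros and SenGupta describe the symmetric equilibria of a game in which $N$ citizens, $k$ of them audited, finance a public good through a Governor who can embezzle. We give a short, self-contained proof of their results. The substantial step is the existence of a mixed equilibrium for intermediate penalties, when $k<N$ and the Governor's reputational cost is at least $N$. We observe that rational expectations make a citizen pivotal at a most likely number of other contributions. The pivot probability is thus a maximum of finitely many polynomials, and existence follows with no analysis of kinks or one-sided limits. The argument covers the whole of the original parameter range except one boundary value of the penalty, at which we show that no strictly mixed equilibrium exists.

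\medskip
\noindent\textbf{Keywords}: Public goods; Embezzlement; Pivot probability; Binomial mode.

\noindent\textbf{JEL Codes}: C72, D73, H40
\end{abstract}

\section{Introduction}

A taxpayer's money reaches a public project only if the official in charge decides to spend it there. An official who fears disappointing the public may deliver what is expected when she can afford to, and keep everything when she cannot. A single payment then matters only if it carries the fund up to the expected level. That level, however, moves with the citizens' willingness to pay. How does the chance of being decisive behave when the target follows the strategy?

This question is at the center of the model of Anwar, Matros and SenGupta (2022b), henceforth AMS. Their four propositions give conditions for universal free-riding, for universal contribution, for a continuum of mixed equilibria without provision, and for a mixed equilibrium with provision. The first three are direct payoff comparisons. The fourth is harder, because the number of contributions needed for provision jumps as the contribution probability $p$ rises. AMS cut the unit interval at the jumps, show that the gain from contributing is polynomial on each piece, compute and match two one-sided limits at every cut, and take limits at both ends. They then apply the Intermediate Value Theorem.

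This paper makes three contributions. First, we replace the piecewise analysis with one identity: \emph{the pivot probability is the largest term of a binomial distribution}. A maximum of finitely many polynomials is continuous, and this one equals $1$ at $p=0$ and at $p=1$. The Intermediate Value Theorem needs nothing more. Second, we obtain all four propositions from a single payoff comparison. This also shows that one weak inequality in the fourth must be strict if a mixed equilibrium is to have $0<p<1$. Third, as a by-product, we find the exact set of penalties that admit a symmetric mixed equilibrium when some citizens go unaudited and the reputational cost is at least the population size.

Our closest source is AMS. The model, the four propositions, the Governor's rule, the indifference condition and the use of the Intermediate Value Theorem are theirs, although we prove everything that we use. The first version of their paper (Anwar et al., 2022a) treats integer expectations by means of binomial and hypergeometric sums; Section~\ref{sec:mixed} covers that formulation too. The Governor's preferences come from psychological game theory (Battigalli and Dufwenberg, 2009). Equating a cost with a benefit weighted by a pivot probability is standard in contribution games with a fixed threshold (Palfrey and Rosenthal, 1984; N\"oldeke and Pe\~na, 2020).

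We also draw on classical probability. Locating the binomial mode through ratios of consecutive terms is a textbook argument (Feller, 1968, Section VI.3), and AMS evaluate the same ratio at their cut points. What we add is the observation that their endogenous threshold selects a mode at every $p\in(0,1)$. Related ideas appear in Al-Najjar and Smorodinsky (2000), where majority-type rules attain the bounds on players' influence, and in Rosenthal (2020), who applies maximal binomial probabilities to close elections. The minimization behind our by-product is a weighted relative of Mattner's (2003) problem of finding the least concentrated binomial distribution.

Section~\ref{sec:model} recalls the game, and Section~\ref{sec:example} shows the idea with three citizens. Section~\ref{sec:analysis} derives the payoff comparison and the pure equilibria. Section~\ref{sec:mixed} treats mixed equilibria, and Section~\ref{sec:conclusion} closes. Proofs not given in the text are in the Appendix.

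\section{The Model}\label{sec:model}

The players are $N\ge2$ citizens and a Governor. The parameters are the number of audits $k\in\{1,\dots,N\}$, a penalty $z\ge0$, a per capita return $a\in(0,1)$ and a reputational cost $\sigma>0$.

\paragraph{Stage 1: Contributions.} Simultaneously, each citizen either pays one unit into a fund or shirks.

\paragraph{Stage 2: Audits.} Nature draws a set of $k$ citizens, uniformly and independently of their choices. A shirker in this set pays the unit into the fund and also loses $z$, which the fund does not receive.

\paragraph{Stage 3: Allocation.} The Governor sees only the size $X$ of the fund. She spends $g\in[0,X]$ on the public good and keeps the rest.

\paragraph{Payoffs.} A citizen receives $ag$ less his payments. If the citizens' strategy is to contribute independently with probability $p$, the Governor receives
\[
X-g-\sigma\,\mathbf 1\{g<\tau(p)\},\qquad\text{where }\tau(p)=\mathbb E[X].
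\]

\paragraph{Equilibrium.} A \emph{symmetric subgame perfect equilibrium} (SSPE) consists of a probability $p$ and an allocation rule such that the rule is optimal at every $X$ and no citizen gains by deviating. As in AMS, a deviation leaves the belief $\tau(p)$ unchanged. An SSPE is \emph{pure} if $p\in\{0,1\}$ and \emph{mixed} if $0<p<1$.

We write
\[
n=N-k,\qquad z^*=\frac nk ,
\]
and assume $n\ge1$ unless stated otherwise.\footnote{If $k=N$, then $X=\tau(p)=N$ whatever the citizens do, and contributing simply saves $z$. Propositions \ref{prop:free}--\ref{prop:continuum} therefore hold with $z^*=0$. The hypotheses of AMS's fourth proposition then require $0\le z<0$, so there is nothing more to prove.}

\section{Illustrative Example ($N=3$, $k=1$)}\label{sec:example}

Let $\sigma\ge3$ and $0<p<1$. The expected fund is $1+2p$. As Section~\ref{sec:analysis} confirms, the Governor provides this amount if she can and nothing otherwise.

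Take a citizen who is not audited. The audit secures one unit, and one other citizen is also unaudited. If $p\le\frac12$, provision takes two units, so our citizen is pivotal when the other shirks. If $p>\frac12$, it takes three units, so he is pivotal when the other contributes. Either way, he is pivotal at a most likely action of the other citizen. The pivot probability is $\max\{1-p,p\}$, and he is indifferent when
\begin{equation}\label{eq:example}
a(1+2p)\max\{1-p,p\}=1-\frac z2 .
\end{equation}
The left side is continuous on $[0,1]$, with end values $a$ and $3a$. Hence a mixed SSPE exists if $a<1-z/2<3a$. The general proof is the same, with a maximum of $n$ terms in place of two.

\section{Analysis}\label{sec:analysis}

We start from the last stage, where the Governor compares $\sigma$ with the cost of meeting expectations.

\begin{lemma}[Expected fund]\label{lem:fund}
For every $p\in[0,1]$, $\tau(p)=k+np$.
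\end{lemma}

\begin{lemma}[Governor's rule]\label{lem:governor}
Given $p$, the rule
\[
g^*(X)=\begin{cases}\tau(p),&\text{if }X\ge\tau(p)\text{ and }\sigma\ge\tau(p),\\ 0,&\text{otherwise}\end{cases}
\]
is optimal. If $\sigma\ne\tau(p)$, it is the only optimal rule.
\end{lemma}

Now let the Governor use $g^*$, and let one citizen switch from shirking to contributing. With probability $k/N$ he is audited; the fund is then unaffected and he saves $z$. With probability $n/N$ he is not audited. He then pays one more unit and raises the fund from $k+S$ to $k+S+1$, where $S\sim\operatorname{Bin}(n-1,p)$ counts the other unaudited contributors. In this second case expected provision rises by
\begin{equation}\label{eq:B}
B(p)=\begin{cases}\tau(p)\,\Pr(S<np\le S+1),&\text{if }\sigma\ge\tau(p),\\ 0,&\text{if }\sigma<\tau(p).\end{cases}
\end{equation}
His expected gain from the switch is therefore
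\begin{equation}\label{eq:gain}
\frac kN\,z+\frac nN\bigl(aB(p)-1\bigr)=\frac nN\bigl(aB(p)-C\bigr),
\qquad\text{where }C=1-\frac z{z^*}.
\end{equation}
The profile $(p,g^*)$ is an SSPE exactly when this gain is nonpositive if $p=0$, nonnegative if $p=1$, and zero if $0<p<1$.

\subsection{Pure-Strategy SSPE}

At $p=0$ the event $S<np$ is impossible. So $B(0)=0$, and the equilibrium condition is $C\ge0$.

\begin{proposition}[Free-riding]\label{prop:free}
The profile $(0,g^*)$ is an SSPE if and only if $z\le z^*$. Provision is $k$ if $\sigma\ge k$ and zero otherwise.
\end{proposition}

At $p=1$ we have $S=n-1$. So $B(1)=N$ if $\sigma\ge N$, and $B(1)=0$ otherwise. The equilibrium condition is $C\le aB(1)$.

\begin{proposition}[Full contribution]\label{prop:full}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\sigma\ge N$, the profile $(1,g^*)$ is an SSPE if and only if $z\ge z^*(1-aN)$. Provision is $N$.
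\item If $\sigma<N$, it is an SSPE if and only if $z\ge z^*$. Provision is zero.
\end{enumerate}
\end{proposition}

In particular, a pure SSPE always exists: take $p=0$ if $z\le z^*$, and $p=1$ otherwise.

\section{Mixed-Strategy SSPE}\label{sec:mixed}

For $0<p<1$, the equilibrium condition is $aB(p)=C$. We take the two cases of \eqref{eq:B} in turn.

\subsection{Case 1: Low Reputational Cost, $\sigma<\tau(p)$}

Here $B(p)=0$, so the condition is $C=0$.

\begin{proposition}[Continuum of mixed equilibria]\label{prop:continuum}
Let $0<p<1$ and $\sigma<k+np$. Contribution with probability $p$, together with zero provision, is an SSPE if and only if $z=z^*$. In particular, if $z=z^*$ and $\sigma<k$, every $p\in(0,1)$ occurs in an SSPE.
\end{proposition}

\subsection{Case 2: High Reputational Cost, $\sigma\ge\tau(p)$}

For $p\in[0,1]$, write
\[
b_j(p)=\Pr(S=j)=\binom{n-1}{j}p^j(1-p)^{n-1-j},
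\qquad M(p)=\max_{0\le j\le n-1}b_j(p).
\]

\begin{lemma}[The pivotal count is a mode]\label{lem:mode}
For $0<p<1$,
\[
\Pr(S<np\le S+1)=M(p).
\]
\end{lemma}

\noindent\textit{Intuition.} Among all thresholds for provision, the expected fund gives a citizen the best chance of being pivotal. The required number of contributions jumps as $p$ varies, but it is only the location of a maximum. The citizen's incentive depends on the value of the maximum, which does not jump.

The main result follows from this identity.

\begin{proposition}[Existence of mixed equilibria]\label{prop:main}
Let $k<N$ and $\sigma\ge N$.
\begin{enumerate}[label=(\alph*)]
\item If $z^*(1-aN)<z<z^*(1-ak)$, a mixed SSPE exists.
\item If $z\le z^*(1-aN)$, no mixed SSPE exists.
\end{enumerate}
\end{proposition}

\paragraph{Comparison with the original statement.}
Proposition 4 of AMS assumes $\sigma\ge N$, $0<a<1/k$ and
\[
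\max\{0,\,z^*(1-aN)\}\le z<z^*(1-ak).
\]
Part (a) covers all these parameters, including $z=0$ when $aN>1$, except those with $z=z^*(1-aN)$. The proof in AMS also needs the strict inequality there, and part (b) shows that it cannot be dropped. For instance, $N=3$, $k=1$, $\sigma=3$, $a=\frac14$, $z=\frac12$ satisfies their hypotheses, but the only solution of \eqref{eq:example} in $[0,1]$ is $p=1$. In general, at this boundary $C=aN=aB(1)$, so $p=1$ is an SSPE in which citizens are indifferent. If that degenerate mixture is counted as mixed, we obtain the original statement exactly as written.

\paragraph{Integer expectations.}
Theorem 1 of Anwar et al.\ (2022a) fixes an expectation $\tau\in\{k,\dots,N\}$ and asks for penalties that support it with indifferent citizens. In that version the distributor also enjoys the public good, and loses $\beta$ per citizen if provision falls short. His payoff is $X-(1-a)g-N\beta\,\mathbf 1\{g<\tau\}$. Dividing by $1-a$ shows that he ranks allocations as a Governor with $\sigma=N\beta/(1-a)$ does. By Lemmas~\ref{lem:fund} and~\ref{lem:governor}, $p=(\tau-k)/n$, and providing $\tau$ whenever possible is optimal if $\beta\ge(1-a)\tau/N$. By \eqref{eq:gain}, the unique penalty that then makes citizens indifferent is $z=z^*(1-aB(p))$. This gives their theorem whenever that number is nonnegative, a restriction also made in their proof.

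\paragraph{The exact region.}
None of the results above depends on the following by-product of Lemma~\ref{lem:mode}.

\begin{corollary}\label{cor:exact}
Let $\sigma\ge N$. If $n=1$, the condition in Proposition~\ref{prop:main}(a) is also necessary. If $n\ge2$, a mixed SSPE exists if and only if
\[
z^*(1-aN)<z\le z^*(1-ah),\qquad\text{where }h=\min_{1\le j\le n-1}(k+j)\,b_j(j/n).
\]
\end{corollary}

For $N=3$ and $k=1$ we get $h=1$ and $2-6a<z\le2-2a$. This agrees with the region that AMS find in their Appendix B from two quadratic equations.

\section{Conclusion}\label{sec:conclusion}

The equilibrium results of AMS rest on one payoff comparison and one property of the binomial distribution. When the Governor is held to the expected fund, a citizen is pivotal at a most likely count of the other contributions. Writing the pivot probability as a maximum makes its continuity and its end values evident, and these are all that the existence proof requires. The argument uses the symmetry of the citizens' strategies, and we make no claim about asymmetric equilibria.

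\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Al-Najjar, N. I., and Smorodinsky, R. (2000). Pivotal players and the characterization of influence. \emph{Journal of Economic Theory}, 92(2), 318--342.
\item Anwar, C. M. S., Matros, A., and SenGupta, S. (2022a). Public good provision with a distributor. arXiv:2210.10642, first version, October 2022.
\item Anwar, C. M. S., Matros, A., and SenGupta, S. (2022b). Public good provision with a governor. Later revision of arXiv:2210.10642, cited by the year of first posting.
\item Battigalli, P., and Dufwenberg, M. (2009). Dynamic psychological games. \emph{Journal of Economic Theory}, 144(1), 1--35.
\item Feller, W. (1968). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~I (3rd ed.). Wiley.
\item Mattner, L. (2003). Mean absolute deviations of sample means and minimally concentrated binomials. \emph{Annals of Probability}, 31(2), 914--925.
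\item N\"oldeke, G., and Pe\~na, J. (2020). Group size and collective action in a binary contribution game. \emph{Journal of Mathematical Economics}, 88, 42--51.
\item Palfrey, T. R., and Rosenthal, H. (1984). Participation and the provision of discrete public goods: A strategic analysis. \emph{Journal of Public Economics}, 24(2), 171--193.
\item Rosenthal, J. S. (2020). Maximum binomial probabilities and game theory voter models. Manuscript, revised July 2020.
\end{list}

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:fund}]
Whichever set is audited, its $k$ members pay for certain, and each of the other $n$ citizens pays with probability $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:governor}]
The Governor's payoff strictly decreases in $g$ on $g<\tau(p)$ and on $g\ge\tau(p)$. So the only candidates are $g=0$, worth $X-\sigma$, and, if it is feasible, $g=\tau(p)$, worth $X-\tau(p)$.
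\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mode}]
The event is $S=J$, where $J\in\{0,\dots,n-1\}$ is the largest integer strictly below $np$. For $1\le j\le n-1$, the ratio
\[
\frac{b_j(p)}{b_{j-1}(p)}=\frac{np-jp}{j-jp}
\]
exceeds $1$ exactly when $j<np$. So the terms $b_j(p)$ rise up to $j=J$ and do not rise afterwards, which gives $b_J(p)=M(p)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $H(p)=\tau(p)M(p)$. For $0<p<1$ we have $\tau(p)<N\le\sigma$, so the Governor must use $g^*$. By \eqref{eq:B}, \eqref{eq:gain} and Lemma~\ref{lem:mode}, such a $p$ occurs in an SSPE if and only if $aH(p)=C$.

(a) As a maximum of finitely many polynomials, $M$ is continuous on $[0,1]$. At $p=0$ and $p=1$ the variable $S$ is constant, so $M=1$ there. Thus $H$ is continuous, $H(0)=k$ and $H(1)=N$. The hypothesis says that $ak<C<aN$, and the Intermediate Value Theorem gives $p\in(0,1)$ with $aH(p)=C$.

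(b) The hypothesis says that $C\ge aN$, whereas $aH(p)\le a\tau(p)<aN$ for $p<1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
By the preceding proof, a mixed SSPE exists exactly when $C/a$ lies in the image of $(0,1)$ under $H$. If $n=1$, then $H=\tau$ and this image is $(k,N)$.

Let $n\ge2$. For $0\le j\le n-1$, Lemma~\ref{lem:mode} and continuity give $H=\tau b_j$ on $[j/n,(j+1)/n]$. This is a product of affine functions that are positive on that interval. Hence $\log H$ is concave there, and $H$ is smallest at an endpoint. The minimum of $H$ on $[0,1]$ is therefore attained at a multiple of $1/n$.

The two probabilities $b_0(1/n)$ and $b_1(1/n)$ both equal $M(1/n)$, so $M(1/n)\le\frac12$ and
\[
H(1/n)\le\frac{k+1}{2}\le k=H(0)<H(1).
\]
The minimum is thus attained at some $j/n$ with $1\le j\le n-1$, and equals $h$. Since $H$ is continuous, $H<N$ on $(0,1)$ and $H(1)=N$, the image of $(0,1)$ is $[h,N)$. The condition $ah\le C<aN$ is the stated condition on $z$.
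\end{proof}

\end{document}
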